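# Exact Risk and Counting Hardness in Volume-Sampled Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereziński and Warmuth asked whether their exact formula for the expected loss of volume-sampled least squares extends from $d$ sampled rows to $s>d$ rows. We show that it does not. For an $m\times d$ design and every $d<s<m$, the expected loss is a rational function whose reduced denominator has at least $\binom ms$ irreducible factors. No algebraic expression for it is therefore much shorter than enumeration of the subsets. On designs in general position, evaluating the expected loss is #P-hard, and approximating its excess over the optimum within a factor $2^{\mathrm{poly}(m)}$ is NP-hard. Both statements hold at $s=d+1$ and at every larger polynomially bounded size. Our starting point is residual augmentation, which writes the excess as the mean of a bounded leave-one-out statistic of a random subpool. Contact classes inside these subpools can encode Subset Sum. The same identity estimates the total loss to relative error $\varepsilon$ from $O(d/\varepsilon^2)$ auxiliary draws on every full-rank design. Under the randomized Exponential Time Hypothesis, polynomial dependence on $1/\varepsilon$ is necessary.

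## 1 Introduction

Refit least squares on $d$ volume-sampled rows of a design in general position. The expected loss on the whole pool is then exactly $(d+1)L^*$, where $L^*$ is the optimal loss. Dereziński and Warmuth proved this identity and posed the open problem of finding its counterpart for $s>d$ rows [2, Section 6]. We ask whether a counterpart can exist, either as a short algebraic expression or as an efficient algorithm.

The answer is negative in both senses. Write $\mathcal R_s$ for the expected loss and $\mathcal V_s=\mathcal R_s-L^*$ for its excess. At rank size, the sampling probability cancels the denominator of every squared fit. At each size $d<s<m$, every subset leaves a denominator that nothing cancels. A single additional row already makes $\mathcal V_s$ as hard to evaluate as the number of solutions of an NP-complete problem.

**From subpools to counting.** Rhee, Byun, and Seo [12] study the covariance of this estimator by appending the residual to the design and comparing with a leave-one-out operator. We evaluate the trace of their operator on a random subpool. This gives the identity

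$$
\mathcal V_s=\frac{m-s}{m-d}\,L^*\,\mathbb E\,\Lambda(U),\qquad 0\le\Lambda(U)\le d,
$$

where $U$ is a size-$(s+1)$ volume sample of $[X\ y]$. The contact classification of [12] says when a row contributes fully to $\Lambda(U)$: its complement direction must be parallel to the residual. For one given pool this is easy to test. The expectation, however, ranges over exponentially many subpools. We place the residual on a very short feature row and arrange that this row acquires a parallel partner exactly when the omitted rows describe a solution of Subset Sum.

**Main results.** First, Theorem 3.1 shows without complexity assumptions that every algebraic expression for $\mathcal R_s$ has size at least $2d\binom ms$, even if it may use determinants. Second, Theorem 4.1 encodes a solution count in $\mathcal V_s$. It yields #P-hardness, inapproximability of the excess, and running-time lower bounds that match enumeration up to a constant in the exponent. Rank size is also #P-hard once general position is dropped, so both hypotheses of the original formula are needed. Third, Corollary 2.2 gives a fully polynomial randomized approximation scheme for the total loss, on designs where direct simulation fails as well as all others.

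**Scope and organization.** The sampler is ordinary fixed-size volume sampling and the fit is unweighted. The design and the entire response are inputs to the computational problem. Section 2 proves the subpool identity, and Section 3 identifies the denominators. Section 4 constructs the reduction, and Section 5 derives its consequences. The appendix controls bit lengths.

### 1.1 Relation to prior work

Unbiasedness, the inverse-Gram moment, and polynomial-time sampling are known at every size [2, 3]. These give the risk in closed form after averaging over white response noise, whereas our response is fixed. The loss guarantees in [4, 5] are inequalities for a reweighted law. The closest work is [12]. It proves the sharp bound $\mathcal V_s\le d\frac{m-s}{m-d}L^*$, gives computable upper and lower certificates, and evaluates the covariance at $s=m-1$ and on special families. It does not address the complexity of evaluation. Up to a known scalar, this covariance is Wu's determinant-weighted jackknife [14], so our hardness results apply to that statistic too.

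Theorem 2.1 combines the augmented law of [12] with the exchange of summation used at rank size in [2]. Encoding Subset Sum by a moment curve with one power skipped is a known device for proving that degeneracy is hard to detect [6, 9]. Here we also equalize the weights of the singular subsets and expose their number in the risk of a design that has no singular subsets. The final Vandermonde perturbation is the one used in [12], and the grouping of items in Section 5.2 follows the approach of [11]. Earlier hardness results for determinantal processes concern other quantities, such as normalizers of products [10] and maximum likelihood [7].

## 2 Volume sampling and the subpool identity

Fix $X\in\mathbb R^{m\times d}$ of full column rank, with rows $x_i^\top$ and $m>d\ge1$, and fix $y\in\mathbb R^m$. Put

$$
G=X^\top X,\qquad w^*=G^{-1}X^\top y,\qquad L^*=\|Xw^*-y\|^2 .
$$

For $S\subseteq[m]$, let $G_S=X_S^\top X_S$ and $D_S=\det G_S$. Call $S$ *supported* if $D_S>0$. A supported set has fit $w_S=G_S^{-1}X_S^\top y_S$ and training loss $L_S=\|X_Sw_S-y_S\|^2$. For $d\le s\le m$, volume sampling is the law

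$$
\mathbb P_{X,s}(S)=\frac{D_S}{Z_s}\quad(|S|=s),\qquad Z_s=\binom{m-d}{s-d}\det G, \tag{1}
$$

whose normalizer follows from Cauchy–Binet. Our targets are

$$
\mathcal R_s=\mathbb E\|Xw_S-y\|^2,\qquad
\mathcal V_s=\mathcal R_s-L^*=\mathbb E\|X(w_S-w^*)\|^2 . \tag{2}
$$

Set $\alpha=(m-s)/(m-d)$. The design is in *general position* if every $d$-set is supported. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

Let the columns of $N$ be a basis of $\ker X^\top$. The residual projector is $P=N(N^\top N)^{-1}N^\top$, and $P_J$ denotes its principal submatrix on $J$. Sylvester's identity gives

$$
D_{[m]\setminus J}=\det G\,\det P_J . \tag{3}
$$

In particular, deleting $J$ preserves rank exactly when the complement rows $N_J$ are independent.

### 2.1 Computational conventions

Computational inputs are rational, with total bit length $\ell$. To *evaluate* a quantity is to compute it within additive error $2^{-b}$, where $b$ is given in unary. Our lower bounds therefore do not depend on the length of an exact fraction. Since $L^*$ is computable in polynomial time, evaluating $\mathcal R_s$ and evaluating $\mathcal V_s$ are equivalent.

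### 2.2 The identity

Assume $L^*>0$, so that $B=[X\ y]$ has rank $d+1$. Otherwise $\mathcal R_s=0$. For a supported set $U$ and $j\in U$, write

$$
h_{U,j}=x_j^\top G_U^{-1}x_j,\qquad c_{U,j}=1-h_{U,j},\qquad e_{U,j}=y_j-x_j^\top w_U .
$$

When also $L_U>0$, define

$$
\Lambda(U)=\sum_{j\in U:\ c_{U,j}>0}h_{U,j}\,\frac{e_{U,j}^2}{c_{U,j}L_U}. \tag{4}
$$

**Theorem 2.1 (Subpool identity).** For every full-column-rank $X$, every $y$ with $L^*>0$, and $d\le s<m$,

$$
\boxed{\ \mathcal V_s=\alpha L^*\,\mathbb E_{U\sim\mathbb P_{B,s+1}}\Lambda(U),\qquad 0\le\Lambda(U)\le d.\ } \tag{5}
$$

*Proof.* The residual of a supported set $U$ lies in the range of an orthogonal projector with diagonal entries $c_{U,j}$. Hence $e_{U,j}^2\le c_{U,j}L_U$. Together with $\sum_jh_{U,j}=d$, this bounds $\Lambda$. It also shows that $e_{U,j}=0$ whenever $c_{U,j}=0$.

By a Schur complement, $\det(B_U^\top B_U)=D_UL_U$ on supported sets. This determinant vanishes on unsupported sets. Applying the normalizer in (1) to $B$ gives, for $d\le s'\le m$,

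$$
\sum_{|U|=s',\ D_U>0}D_UL_U=\binom{m-d-1}{s'-d-1}L^*\det G, \tag{6}
$$

with both sides zero at $s'=d$. Taking $s'=s$ shows that the expected loss on the selected rows is $(1-\alpha)L^*$.

For the omitted rows, put $U=S+j$. The pairs $(S,j)$ with $S$ supported and $j\notin S$ correspond to the pairs $(U,j)$ with $U$ supported, $j\in U$, and $c_{U,j}>0$. The rank-one update formulas give

$$
D_S=c_{U,j}D_U,\qquad y_j-x_j^\top w_S=e_{U,j}/c_{U,j}.
$$

Using $1/c_{U,j}=1+h_{U,j}/c_{U,j}$, we obtain

$$
\sum_SD_S\sum_{j\notin S}(y_j-x_j^\top w_S)^2
=\sum_UD_U\sum_{j:\,c_{U,j}>0}\frac{e_{U,j}^2}{c_{U,j}}
=\sum_{U:\,L_U>0}D_UL_U\bigl(1+\Lambda(U)\bigr),
$$

where all sums run over supported sets. By (6) at $s'=s+1$, we have $D_UL_U=\alpha L^*Z_s\,\mathbb P_{B,s+1}(U)$. The expected loss on the omitted rows is thus $\alpha L^*(1+\mathbb E\Lambda)$. Adding the two parts proves (5). ∎

At $s=d$, the residual space of $U$ is a line, so $e_{U,j}^2=c_{U,j}L_U$. Then $d-\Lambda(U)$ counts the rows with $c_{U,j}=0$, and (5) becomes

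$$
dL^*-\mathcal V_d=\frac1{\det G}\sum_{|T|=d,\ D_T=0}\ \sum_{j\notin T}\det(B_{T+j})^2 . \tag{7}
$$

In general position the sum is empty, which recovers the formula of [2].

### 2.3 Randomized approximation

Direct simulation of the fit cannot estimate $\mathcal R_s$ efficiently. Take $X=(1,\delta,\delta)^\top$, $y=(0,1,1)^\top$, and $s=2$. As $\delta\downarrow0$, the expected loss tends to $3$. Yet the realized loss tends to $2$ outside an event of probability less than $\delta^2$. The statistic in (5) is bounded, so it avoids this problem.

**Corollary 2.2 (Estimation of the total loss).** Let $0<\varepsilon,\eta<1$, and let $\overline\Lambda$ be the average of $\Lambda$ over $M\ge3(d+1)\varepsilon^{-2}\log(2/\eta)$ independent draws from $\mathbb P_{B,s+1}$. With probability at least $1-\eta$,

$$
\bigl|L^*(1+\alpha\overline\Lambda)-\mathcal R_s\bigr|\le\varepsilon\,\mathcal R_s .
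$$

Each draw takes expected time polynomial in $\ell$.

*Proof.* The variable $(1+\alpha\Lambda)/(d+1)$ lies in $[0,1]$ and has mean at least $1/(d+1)$. Apply the multiplicative Chernoff bound. The draws come from reverse iterative sampling [2], which makes fewer than $m$ deletions, each with rational probabilities computable in polynomial time. ∎

## 3 Denominators at interior sizes

On designs in general position, $\mathcal R_s$ agrees with a rational function of the entries of $(X,y)$. An *expression* is built from these entries and real constants by addition, subtraction, multiplication, division, and determinants of square arrays of expressions. Its *size* is the number of occurrences of variables.

**Theorem 3.1 (No short exact formula).** Let $1\le d<s<m$. The reduced denominator of $\mathcal R_s$ is divisible by $\prod_{|S|=s}D_S$. Every expression that agrees with $\mathcal R_s$ on a nonempty open set has size at least $2d\binom ms$.

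Enumeration with Cramer's rule has size $m^{O(1)}\binom ms$, so the bound is tight up to a polynomial factor.

*Proof.* We show that each $D_S$ is irreducible and that it survives in its own summand.

**Irreducibility.** Suppose $D_S=f_1f_2$ over $\mathbb R$. Since $D_S$ is homogeneous of degree two in each column of $X_S$, both factors are homogeneous in each column. Fix all columns but one at independent real vectors. As a function of the remaining column, $D_S$ is a positive semidefinite quadratic form of rank $s-d+1\ge2$. Such a form is not a product of two real linear forms. Each column therefore occurs in only one factor.

If both factors were nonconstant, we could choose a column of $f_1$ and substitute it for a column of $f_2$. This only renames variables in $f_2$, so both factors remain nonzero. Their product becomes zero, which is a contradiction. Thus $D_S$ is irreducible. It involves exactly the rows in $S$, so different subsets give nonproportional polynomials.

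**Absence of cancellation.** Put $q_S=\operatorname{adj}(G_S)X_S^\top y_S$. Then

$$
Z_s\mathcal R_s=\sum_{|S|=s}\frac{Q_S}{D_S},\qquad
Q_S=(Xq_S-D_Sy)^\top(Xq_S-D_Sy). \tag{8}
$$

If $D_S$ divided $Q_S$, every complex zero of $D_S$ would be a zero of $Q_S$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Fill $S$ with the rows $\mathbf e_1,\dots,\mathbf e_d,\mathrm i\,\mathbf e_d$ and zeros. Outside $S$, use one row $\mathbf e_d$ and zeros. Let $y$ equal $1$ on the row $\mathbf e_d$ inside $S$ and $0$ elsewhere. Then

$$
G_S=I_d-\mathbf e_d\mathbf e_d^\top,\qquad D_S=0,\qquad q_S=\mathbf e_d,\qquad Q_S=1+\mathrm i^2+1=1 .
$$

Hence $D_S\nmid Q_S$. No other summand of (8) has $D_S$ in its denominator, and division by the polynomial $Z_s$ cannot remove it. This proves the divisibility claim.

**Size.** By induction, an expression of size $n$ is a quotient of polynomials of degree at most $n$. For a determinant, use the product of the denominators of all entries as a common denominator. The product $\prod_SD_S$ has degree $2d\binom ms$, which completes the proof. ∎

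At $s=d$ the argument fails because $D_S=\det(X_S)^2$ and $\det X_S$ divides $q_S$. Every summand of (8) is then a polynomial.

An algorithm can reuse intermediate values and so reach exponential degree in polynomial time. The next section deals with algorithms.

## 4 Complement dependencies and counting

A *list instance* consists of $k\ge2$ sets $A_1,\dots,A_k$, each containing $g\ge2$ distinct integers. Its solution count is

$$
\sigma=\bigl|\{(a_1,\dots,a_k)\in A_1\times\dots\times A_k:\ a_1+\dots+a_k=0\}\bigr| .
$$

**Theorem 4.1 (Excess loss encodes a solution count).** Given a list instance and integers $r,b\ge1$, put

$$
d=k(g-1)+1,\qquad s=d+r,\qquad m=s+k .
$$

One can construct an integer design $X\in\mathbb Z^{m\times d}$ in general position, and a response $y\in\{0,1\}^m$ with $r$ ones, such that

$$
\boxed{\ |\mathcal V_s-\kappa\sigma|\le2^{-b},\qquad \kappa=r\,g^{1-k}\binom{k+r}{r}^{-1}.\ } \tag{9}
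$$

The construction is deterministic and takes time polynomial in $r$, $b$, and the length of the list instance.

The proof has three stages. We build a core whose singular subsets are the solutions, append short rows that detect these subsets, and perturb the result into general position.

### 4.1 A core with equally weighted dependencies

Index $kg+1=d+k$ rows by the pairs $(i,a)$ with $a\in A_i$, together with one symbol $*$. Assign them the nodes

$$
u_{i,a}=\mu_i+ta,\qquad u_*=k\bigl(1+\max_i|\mu_i|\bigr),\qquad
\mu_i=k(k+1)^i-\sum_{j=1}^k(k+1)^j .
$$

Let $N(t)$ have the row $\nu(u)=(1,u,\dots,u^{k-2},u^k)$ at each node $u$, and let $P(t)$ project onto its column space. Write $\mathcal J$ for the family of sets $\{(1,a_1),\dots,(k,a_k)\}$ arising from solutions, so that $|\mathcal J|=\sigma$. Define

$$
W(t)=\sum_{J\in\mathcal J}\sum_{j\in J}\det P(t)_{J-j},\qquad
W_*(t)=\sum_{J\in\mathcal J}\sum_{j\in J}\det P(t)_{J-j+*}. \tag{10}
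$$

**Lemma 4.2 (Dependencies and their weights).** Let $0<t\le(2k\max|a|)^{-1}$, where the maximum is over all list entries. Every $k-1$ rows of $N(t)$ are independent, and the dependent $k$-sets are exactly the members of $\mathcal J$. Moreover, $P(t)$ is continuous at $t=0$, and

$$
W(0)=W_*(0)=g^{1-k}\sigma .
$$

*Proof.* The $\mu_i$ are distinct integers and $|ta|\le1/(2k)$, so the nodes are distinct. The first $k-1$ columns of any $k-1$ rows form a nonsingular Vandermonde matrix. For $k$ nodes, reducing $u^k$ modulo $\prod_i(u-u_i)$ gives

$$
\det\bigl[\nu(u_1);\dots;\nu(u_k)\bigr]=(u_1+\dots+u_k)\prod_{i<j}(u_j-u_i). \tag{11}
$$

A $k$-set is therefore dependent exactly when its nodes sum to zero.

A $k$-set containing $*$ has positive sum. Any other $k$-set takes some number $n_i$ of nodes from list $i$, and its sum is

$$
k\sum_i(n_i-1)(k+1)^i+t\sum a .
$$

The first term is an integer and the second has magnitude at most $1/2$, so the total vanishes only if both do. By uniqueness of expansions in base $k+1$, the first vanishes exactly when every $n_i=1$. This identifies the dependent sets with $\mathcal J$.

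Now set $t=0$. Since $\sum_i\mu_i=0$, the vectors $\nu(\mu_1),\dots,\nu(\mu_k)$ have rank $k-1$. Let $\gamma\in\mathbb R^k$ be a unit vector with $\sum_i\gamma_i\nu(\mu_i)=0$. By (11), $\nu(u_*)$ lies outside their span. Thus $N(0)$ has rank $k$, and $P(t)$ is continuous at zero.

The columns of $N(0)$ are constant on each list, with list values orthogonal to $\gamma$. Vectors of this form, with an arbitrary entry at $*$, make up a space of dimension $k$. This must be the column space, and hence

$$
P(0)_{(i,a),(i',a')}=\frac{(I_k-\gamma\gamma^\top)_{ii'}}{g},\qquad P(0)_{(i,a),*}=0,\qquad P(0)_{*,*}=1 .
$$

If $J\in\mathcal J$ and $j$ is its element in list $i$, then

$$
\det P(0)_{J-j}=\det P(0)_{J-j+*}=g^{1-k}\gamma_i^2 .
$$

Summing over $i$ and $J$ proves the lemma. ∎

For a rational $t$ in the stated range, let the columns of $X_0$ be an integer basis of $\ker N(t)^\top$. This *core* is a $(d+k)\times d$ design with residual projector $P(t)$. By (3), every $d+1$ of its rows have rank $d$, and its singular $d$-sets are the complements of the members of $\mathcal J$. Each singular set has rank exactly $d-1$, because adding one row restores full rank.

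### 4.2 Probe rows and contact inside subpools

Choose $p\in\mathbb Q^d$ outside the row span of every singular $d$-set of the core. Append $r$ *probe rows* by setting

$$
X_\delta=\begin{bmatrix}X_0\\ \delta\,\mathbf 1_rp^\top\end{bmatrix},\qquad
y=\begin{bmatrix}0\\ \mathbf 1_r\end{bmatrix}. \tag{12}
$$

**Proposition 4.3 (Probe limit).** For $\delta>0$, every set of $s=d+r$ rows of $X_\delta$ is supported. Each subset's contribution to $\mathcal V_s$ has a finite limit as $\delta\downarrow0$, and

$$
\lim_{\delta\downarrow0}\mathcal V_s(X_\delta,y)=r\binom{k+r}{r}^{-1}W(t). \tag{13}
$$

*Proof.* Put $G_0=X_0^\top X_0$. As $\delta\downarrow0$, we have $w^*\to0$ and $Z_s\to\binom{k+r}{r}\det G_0$. Let $T$ be the core part of an $s$-set $S$, so that $|T|\ge d$.

If $T$ has rank $d$, then $S$ is supported and $w_S\to0$. Its contribution tends to zero.

Otherwise $T$ is the complement in the core of some $J\in\mathcal J$, and $S$ contains all the probes. Write $\operatorname{adj}(G_T)=vv^\top$, where $v\ne0$ spans $\ker G_T$. The choice of $p$ gives $p^\top v\ne0$. Therefore

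$$
D_S=r\delta^2(p^\top v)^2>0,\qquad w_S=\frac{v}{\delta\,p^\top v}. \tag{14}
$$

The first formula is the rank-one determinant identity. The second holds because this vector interpolates all rows of $S$. The powers of $\delta$ cancel in the weighted error:

$$
D_S\|X_\delta(w_S-w^*)\|^2=r\bigl\|X_\delta\bigl(v-\delta(p^\top v)w^*\bigr)\bigr\|^2\longrightarrow r\|X_0v\|^2 .
$$

Finally, the rank-one identity and (3) give

$$
\|X_0v\|^2=\sum_{j\in J}(x_j^\top v)^2=\sum_{j\in J}D_{T+j}=\det G_0\sum_{j\in J}\det P(t)_{J-j}.
$$

Sum over $J$ and divide by the limiting normalizer. ∎

For $r=1$, this limit has a direct reading in the contact geometry of [12]. Let $U$ consist of a singular set $T$, one more core row $j$, and the probe. Deleting either $j$ or the probe preserves rank, while deleting both does not. Their complement rows within $U$ are therefore parallel, so they have the same ratio $e^2/(cL_U)$ in (4). This ratio tends to one on the probe, and the leverage of $j$ tends to one. Row $j$ thus contributes one unit to $\Lambda(U)$ in the limit, although its own residual tends to zero.

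### 4.3 Passage to general position

*Proof of Theorem 4.1.* Let $V_{ij}=i^{j-1}$ for $i\le m$ and $j\le d$, and consider $X_\delta+\zeta V$. Each of its $d\times d$ minors is a polynomial in $\zeta$ with a nonzero Vandermonde determinant as leading coefficient. The design is therefore in general position for all sufficiently small $\zeta>0$.

The risk can jump when a perturbation changes the sampling support [12]. Here every $s$-set is already supported at $\zeta=0$, by Proposition 4.3. Each summand of $\mathcal V_s$ is consequently continuous there.

We now choose the parameters in order.

1. Choose $t$ so that $|W(t)-g^{1-k}\sigma|\le2^{-b}/3$, and compute $X_0$ and $p$.
2. Choose $\delta$ so that $\mathcal V_s(X_\delta,y)$ is within $2^{-b}/3$ of the limit (13).
3. Choose $\zeta$ so that general position holds and $\mathcal V_s$ changes by at most $2^{-b}/3$.

Appendix A shows that each choice can be made in polynomial time. Since $r\le\binom{k+r}r$, the three errors add up to at most $2^{-b}$. Multiplying the design by a common denominator makes it integral and changes neither the law nor the predictions. ∎

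## 5 Consequences for computing the risk

Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_n$ has sum $\tau$. The reduction from 3-SAT in [1, Section 34.5.5] preserves the number of solutions, so the counting version is #P-hard [13]. Subset Sum is the list instance with $k=n$, $g=2$, and

$$
A_1=\{-\tau,\ a_1-\tau\},\qquad A_i=\{0,a_i\}\quad(i\ge2). \tag{15}
$$

### 5.1 Evaluation and relative approximation

A *size rule* is a function $s(d)$, computable in time polynomial in $d$, with $d<s(d)\le\mathrm{poly}(d)$. Examples are $d+1$ and $2d$.

**Theorem 5.1 (Hardness for every size rule).** Fix a size rule. Restrict the inputs to integer designs in general position, binary responses, and $s=s(d)<m$.

1. Evaluating $\mathcal R_s$ is #P-hard. It can be done in polynomial time with a #P oracle.
2. For every integer $c\ge1$, approximating $\mathcal V_s$ within a factor $2^{m^c}$ is NP-hard.

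*Proof.* Apply Theorem 4.1 to (15), with $d=n+1$ and $r=s(d)-d$. Both $m$ and $\log(1/\kappa)$ are polynomial in $n$, and neither depends on $b$.

For the first claim, take $2^{-b}\le\kappa/8$ and evaluate $\mathcal V_s$ to the same precision. Dividing by $\kappa$ and rounding gives $\sigma$. Conversely, each summand of $\mathcal R_s$ is a nonnegative rational computable in polynomial time. Multiply it by $2^{b+m}$ and round down. The sum of the resulting integers is a #P function, and it determines $\mathcal R_s$ within $2^{-b}$.

For the second claim, take $2^{-b}\le\kappa\,2^{-2m^c-2}$. If $\sigma=0$, then $\mathcal V_s\le\kappa\,2^{-2m^c-2}$. If $\sigma\ge1$, then $\mathcal V_s\ge\kappa/2$. The stated approximation separates these cases. ∎

**Proposition 5.2 (Rank size without general position).** Evaluating $\mathcal R_d$ on arbitrary full-column-rank integer designs is #P-hard.

*Proof.* Use the core $X_0$, and let $y$ be the indicator of row $*$. Then $L^*=P(t)_{*,*}>0$. Every singular set $T$ is the complement of some $J\in\mathcal J$ and contains $*$. Expanding along the response column and applying (3) gives, for $j\in J$,

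$$
\det(B_{T+j})^2=D_{T+j-*}=\det G_0\,\det P(t)_{J-j+*}.
$$

Equation (7) now reads $dL^*-\mathcal V_d=W_*(t)$. Choose $t$ with $|g^{k-1}W_*(t)-\sigma|\le1/8$, using Lemma 4.2 and Appendix A. Evaluating $\mathcal V_d$ within $g^{1-k}/8$ then determines $\sigma$. ∎

### 5.2 Running-time lower bounds

Enumeration evaluates the risk in time $\binom m{m-s}\mathrm{poly}(\ell,b)$. To compare with it, we use the randomized Exponential Time Hypothesis (ETH). It asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By sparsification [8] and the reduction in [1], it gives a constant $c_0>0$ such that Subset Sum with $n$ items of $O(n)$ bits cannot be decided in time $O(2^{c_0n})$.

**Corollary 5.3 (Necessary dependence on size and accuracy).** Assume randomized ETH. There is a constant $c>0$ such that, for designs in general position and $s=d+1$, no bounded-error algorithm does any of the following:

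1. approximates $\mathcal V_s$ within a factor $2$ in time $2^{cm}\ell^{O(1)}$;
2. approximates $\mathcal V_s$ within a factor $2$ in time $O(\ell^{ck})$, where $k=m-s$ is any sufficiently large fixed integer;
3. approximates $\mathcal R_s$ to any requested relative error $\varepsilon$ in time $\varepsilon^{-c}\ell^{O(1)}$.

*Proof.* Use (15) with $r=1$ and $2^{-b}\le\kappa/16$. Then $m=2n+2$, and a factor-$2$ approximation decides whether $\sigma>0$. This proves the first claim for $c<c_0/2$.

On the same instance, $\kappa=2^{1-n}/(n+1)$, and (5) gives $\mathcal R_s\le(d+1)L^*\le d+1$. Relative error $\varepsilon=\kappa/(8(d+1))$ therefore determines $\sigma$. Since $1/\varepsilon=2^nn^{O(1)}$, the third claim follows for $c<c_0$.

For the second claim, split the items into $k$ blocks of size at most $\lceil n/k\rceil$. Let $A_i$ be the set of subset sums of block $i$. Pad it to $g=2^{\lceil n/k\rceil}$ entries with distinct integers just above $\tau+\sum_ja_j$, and then subtract $\tau$ from the first list. No solution uses a padding entry.

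For fixed $k$, Theorem 4.1 now has running time and output length at most $2^{c_1n/k}n^{O(1)}$, where $c_1$ is an absolute constant. The proposed algorithm would decide Subset Sum in time $2^{(c_1/k+cc_1)n}n^{O(1)}$. This is impossible when $c<c_0/(2c_1)$ and $k>2c_1/c_0$. ∎

### 5.3 Uniform subsets

The approximation scheme of Corollary 2.2 depends on the determinant weights. With uniform weights, consider the leave-$(m-s)$-out cross-validation error

$$
\mathrm{CV}_s=\frac1{(m-s)\binom ms}\sum_{|S|=s}\ \sum_{j\notin S}(y_j-x_j^\top w_S)^2 .
$$

**Corollary 5.4 (Exhaustive cross-validation).** Under the restrictions of Theorem 5.1, approximating $\mathrm{CV}_s$ within a factor $2^{m^c}$ is NP-hard for every integer $c\ge1$.

*Proof.* Use the design (12). If $\sigma=0$, every fit tends to zero as $\delta\downarrow0$, so $\mathrm{CV}_s\to r/m<1$. If $\sigma\ge1$, the subset in (14) has held-out loss $\|X_0v\|^2/(\delta p^\top v)^2$. This ratio does not depend on the scale of $v$. By Appendix A we may take $v$ integral with $|p^\top v|\le H$, for a known $H$ of polynomial bit length. Hence $\mathrm{CV}_s\ge(k2^m)^{-1}(\delta H)^{-2}$.

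Choose $\delta$ so that $\mathrm{CV}_s\le2$ in the first case and $\mathrm{CV}_s\ge2^{2m^c+3}$ in the second. Then choose $\zeta$ so that general position holds and $\mathrm{CV}_s$ changes by at most one. The stated approximation separates the two cases. ∎

## 6 Discussion

The identity $\mathcal R_d=(d+1)L^*$ has no short algebraic extension to larger samples. Unless #P functions are computable in polynomial time, it has no efficiently evaluable extension either. What remains at every size is the bounded expectation (5), which is enough to estimate the total loss.

The results also limit how far risk certificates can be tightened. At interior sizes and in general position, [12, Theorem 3.1] determines the deficit $\alpha dL^*-\mathcal V_s$ within the factor $(m-s)(m-d-1)/(s-d)$. By Theorem 5.1, no polynomial-time upper and lower bounds can always enclose $\mathcal V_s$ itself within even an exponential factor, unless P = NP.

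Our hard instances have entries of polynomial bit length, are nearly degenerate, and may have exponentially small excess. Some use of small quantities is unavoidable, because Corollary 2.2 achieves inverse-polynomial accuracy. We do not prove hardness for random designs or for designs whose subsets are all well conditioned. Theorem 3.1 does apply on every open set of designs, but it restricts expressions only. We also leave open whether Corollary 2.2 can be derandomized.

## Appendix A. Effective limits and bit lengths

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients.

**Lemma A.1 (Effective rational limit).** Let $f_1,f_2\in\mathbb Z[t]$ satisfy $f_2\ne0$ and $\|f_1\|_1,\|f_2\|_1\le H$. Let $0<t\le1/(2H)$. Then $f_2(t)\ne0$. If $f_1/f_2$ has a finite limit $\phi$ at zero, then $|f_1(t)/f_2(t)-\phi|\le4H^2t$.

*Proof.* Divide $f_2$ by the largest power of the variable that divides it. If the limit is finite, the same power divides $f_1$, and we remove it there too. Now $|f_2(0)|\ge1$ and $|f_i(t)-f_i(0)|\le Ht$. Hence $|f_2(t)|\ge1/2$, and

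$$
\left|\frac{f_1(t)}{f_2(t)}-\frac{f_1(0)}{f_2(0)}\right|
=\frac{|f_1(t)f_2(0)-f_1(0)f_2(t)|}{|f_2(t)f_2(0)|}\le4H^2t .\qquad∎
$$

The norm $\|\cdot\|_1$ is subadditive and submultiplicative. A determinant of order at most $m$ whose entries have norm at most $H_0\ge1$ therefore has norm at most $m!\,H_0^m$. In each application below, after numerical denominators are cleared, these rules give one bound $H$ of polynomial bit length for all subsets at once. No enumeration is needed to compute it.

**The parameter $t$.** Each sum in (10) has at most $m2^m$ terms. With $N=N(t)$, they have the form

$$
\det P(t)_I=\frac{\det\bigl(N_I\operatorname{adj}(N^\top N)N_I^\top\bigr)}{\det(N^\top N)^{|I|}},
$$

and they have finite limits by Lemma 4.2. For a total error of at most $\rho\le1$, it suffices to take $t\le\rho/(4H^2m2^m)$ within the range of that lemma. Exact Gaussian elimination then produces $X_0$ in polynomial time.

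**The direction $p$.** Every singular $d$-set of the core has a nonzero integer kernel vector $v$ whose entries are, up to sign, minors of $X_0$ of order $d-1$. Let $H$ bound $\sum_i|v_i|$ for all these vectors. Put $\theta=1/(2H)$ and $p=(1,\theta,\dots,\theta^{d-1})^\top$. Lemma A.1, applied to the polynomial with coefficients $v_i$, gives $0<|p^\top v|\le H$.

**The parameters $\delta$ and $\zeta$.** With $q_S$ as in (8) and $q=\operatorname{adj}(G)X^\top y$, the contribution of $S$ to $\mathcal V_s$ is

$$
\frac{\|X(\det(G)\,q_S-D_S\,q)\|^2}{\binom{m-d}{s-d}\,D_S\,\det(G)^3}.
$$

Along either $X_\delta$ or $X_\delta+\zeta V$, this is a quotient of polynomials in one parameter with nonzero denominator. It has a finite limit, by Proposition 4.3 in the first case and by continuity in the second. There are at most $2^m$ terms, so a parameter at most $\rho/(4H^22^m)$ gives total error at most $\rho$. If $H$ also bounds the $d\times d$ minors of $X_\delta+\zeta V$, the first assertion of Lemma A.1 ensures general position. The same argument applies to the convergent summands of $\mathrm{CV}_s$ in Corollary 5.4.

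There are a fixed number of stages, and each increases the bit length polynomially. The whole construction therefore runs in polynomial time.
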